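# Continuous replica symmetry breaking in the random K-SAT problem at finite clause density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random $K$-SAT at a large but fixed clause density $\alpha$ and at inverse temperature $\beta\approx\mu/\sqrt\alpha$. For every $K\ge2$, every large enough $\mu$ and all $\alpha\ge\alpha_0(K,\mu)$, we prove that the overlap distribution has a positive density on an interval. The Gibbs measure is taken with the usual vanishing perturbation. It follows that no finite number of replica symmetry breaking steps gives the free energy. For $K=3$ with $\mu$ slightly above its critical value, and for $K=2$ with any $\mu$ above it, the whole support is one interval when $\alpha$ is large.

## 1 Introduction

The random $K$-SAT problem is a standard example of a spin glass with finite connectivity. The number of clauses violated by $\sigma\in\{\pm1\}^N$ is
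$$\mathcal H(\sigma)=\sum_{c}\prod_{j=1}^K\frac{1+J_{c,j}\,\sigma_{i(c,j)}}2 .$$
The number of clauses is Poisson with mean $\alpha N$, and the signs and indices are independent and uniform. We call $F_N=N^{-1}\mathbb E\log\sum_\sigma e^{-\beta\mathcal H(\sigma)}$ the free energy.

Mézard and Parisi [3] proposed approximations to it with $r=0,1,2,\dots$ steps of replica symmetry breaking (RSB). Each is an upper bound [4, 5], and Panchenko [6] recently proved that their infimum is $F=\lim F_N$. This does not tell us how many steps are needed.

Leuzzi and Parisi [1] considered the limit $\alpha\to\infty$ with $\beta\sqrt\alpha$ fixed. We use the parameters
$$\kappa=1-e^{-\beta},\qquad \mu=\kappa\sqrt\alpha,\qquad \xi(q)=\mu^2\Big(\frac{1+q}4\Big)^K,$$
so that $\beta=\mu/\sqrt\alpha+O(1/\alpha)$. The limit is the fully connected Gaussian model with covariance $\xi$, as was later proved in [8]. For $K=3$, the computations of [1, 2] indicate a smooth transition to a phase with continuous RSB. Leuzzi and Parisi conjectured that this persists at finite $\alpha$.

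For fully connected models, infinitely many steps are needed at zero temperature [15]. An interval of overlaps has been established for the Sherrington–Kirkpatrick model by Zhou [16] and Lopatto [17], and for the pure $p$-spin model by Zhou [18]. At finite connectivity, Bartha, Sun and Zhang [19] showed that one step does not suffice for regular MAX-NAE-SAT in a range of large densities. We know of no published proof of continuous RSB in a diluted model. Convergence as $\alpha\to\infty$ cannot give one, because every measure is a limit of measures with finitely many atoms.

Our results concern *equilibrium states*, defined in Section 2.2. Such states exist as subsequential limits of the Gibbs measure, after a perturbation that does not change $F$. We write $\zeta$ for the law of the overlap of two replicas in any such state. We say that $\zeta$ *fills* $[a,b]$ if $a<b$ and, on $(a,b)$, $\zeta$ has a density bounded between two positive constants.

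**Theorem 1.** *For every $K\ge2$ there are $q_K<1$ and $\mu_K<\infty$ such that, if $\mu\ge\mu_K$ and $\alpha\ge\alpha_0(K,\mu)$, then $\operatorname{supp}\zeta\cap[q_K,1]$ is an interval which $\zeta$ fills.*

For $K=2,3$, let $\mu_c$ be the point where the replica symmetric solution of the limit model becomes unstable (Section 3.3).

**Theorem 2.** *(i) Let $K=3$. There is $\varepsilon>0$ such that $\operatorname{supp}\zeta$ is connected whenever $|\mu-\mu_c|\le\varepsilon$ and $\alpha\ge1/\varepsilon$. If also $\mu>\mu_c$ and $\alpha\ge\alpha_0(\mu)$, then the support is an interval which $\zeta$ fills, and both endpoints are atoms.*

*(ii) Let $K=2$. If $\mu>\mu_c$ and $\alpha\ge\alpha_0(\mu)$, then $\operatorname{supp}\zeta$ is an interval which $\zeta$ fills.*

In both theorems $\alpha_0$ can be chosen locally bounded in $\mu$, so they describe open regions of the $\alpha$–$\beta$ plane. The next statement applies at any $\mu>0$. Let $\zeta_\mu$ be the Parisi measure of the limit model.

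**Theorem 3.** *Fix $K\ge2$ and $\mu>0$. Suppose that $\zeta_\mu$ has a continuous positive density near a compact interval $I$. Then for all large $\alpha$ the measure $\zeta$ has a density on $I$, which converges in $L^\infty(I)$ to that of $\zeta_\mu$ as $\alpha\to\infty$. Such an $I$ exists whenever $\operatorname{supp}\zeta_\mu$ contains an interval.*

Two consequences involve neither a perturbation nor a subsequence.

**Corollary 4.** *In each of the cases above in which $\zeta$ fills an interval:*

*(i) for every $r$, the infimum of the $r$-step Mézard–Parisi functional is strictly larger than $F$;*

*(ii) for every $q$ in that interval and every $\varepsilon>0$, the Gibbs measure $G_N$ of $\mathcal H$ satisfies*
$$N^{-1}\log G_N^{\otimes2}\big(|N^{-1}\sigma^1\!\cdot\sigma^2-q|<\varepsilon\big)\to0\quad\text{in probability.}$$

The main difficulty is to exclude very short gaps in the support. Inserting a new level in a gap of length $\delta$ gains only an amount of order $\delta^4$ per unit mass, while the non-Gaussian corrections are of order $\alpha^{-1/2}$. We insert the level by letting each spin make its jump across the gap early with probability $t$. Every derivative in $t$ then produces a factor $\delta$, in the corrections as well as in the main term.

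Section 2 develops this expansion. Section 3 proves what we need about the limit model, using inequalities of Lopatto. Section 4 treats finite $\alpha$.

## 2 The Replica Formalism

Unless stated otherwise, $\mu$ lies in a compact subset of $(0,\infty)$, the constants $C,c>0$ depend only on this set and on $K$, and $\alpha$ is large. Thus $\kappa$ is small. Constants $C_\alpha$ may also depend on $\alpha$.

### 2.1 The Parisi functional

For a probability measure $\zeta$ on $[0,1]$ put $m(q)=\zeta[0,q]$. We use the time $\tau=\xi'(q)$, and set $m=0$ for $0\le\tau<\xi'(0)$. Let
$$u_\tau=-\tfrac12(u_{xx}+mu_x^2),\quad u(\xi'(1),x)=\log2\cosh x,\qquad dX=mu_x\,d\tau+dW,\quad X_0=0,$$
$$\mathcal P(\zeta)=u(0,0)-\tfrac12\int_0^1q\,\xi''(q)\,m(q)\,dq,\qquad \Gamma(q)=\mathbb E\,u_x(\tau,X_\tau)^2 .$$

The functional $\mathcal P$ is continuous and strictly convex [12], and $\zeta_\mu$ is its minimizer. A measure is the minimizer if and only if it is carried by the minimum points of $q\mapsto\int_q^1\xi''(v)(\Gamma(v)-v)\,dv$ [14]. Since $\Gamma(0)>0$ and $\Gamma(1)<1$, these points are interior. Hence
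$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\text{on }\operatorname{supp}\zeta_\mu.\tag1$$

### 2.2 States and trials

Let $G$ be a random probability measure on the measurable functions $s:[0,1]\to[-1,1]$. Replicas $s^1,s^2,\dots$ are sampled from $G$. Their overlaps $R_{ll'}=\int s^ls^{l'}$, $l\ne l'$, form the array $R$.

A *literal* is a random function $p:\operatorname{supp}G\to[0,1]$ with mean $1/2$ at every point. Its *moments* are $Q_S=\mathbb E_p\prod_{l\in S}p(s^l)$. A subscript $n$ stands for $S=\{1,\dots,n\}$. The *true literal* is $p(s)=(1+Js(v))/2$, with $v$ uniform and $J$ a fair sign. Its moments are the multi-overlaps; in particular $Q_2=(1+R_{12})/4$.

Take independent copies of a literal, fair signs $J_c$, and Poisson variables $d,d'$ of means $\alpha K$ and $\alpha(K-1)$. Put
$$Z(s,\sigma)=\prod_{c\le d}\Big(1-\kappa\frac{1+J_c\sigma}2\prod_{j<K}p_{c,j}(s)\Big),\qquad Z'(s)=\prod_{c\le d'}\Big(1-\kappa\prod_{j\le K}p_{c,j}(s)\Big),$$
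$$P=\mathbb E\log\int\sum_{\sigma=\pm1}Z\,dG-\mathbb E\log\int Z'\,dG .\tag2$$
We write $\langle\cdot\rangle$ for the average over replicas $(s^l,\sigma^l)$ drawn with weight proportional to $Z\,dG$, *including* the average over the disorder. We write $\mathbb E$ for the average without reweighting. Let $e_S=\frac12\mathbf 1\{\sigma^l,\ l\in S,\text{ are all equal}\}$.

We call $G$ an **equilibrium state** if the following hold for its true literal.

- The Ghirlanda–Guerra identities hold for spins. That is, given the spins of $n$ replicas, $R_{1,n+1}$ has law $n^{-1}(\zeta+\sum_{l=2}^n\delta_{R_{1l}})$, where $\zeta$ is the law of $R_{12}$.
- For bounded functions $f$ of finitely many multi-overlaps,
$$\langle f\rangle=\mathbb Ef,\qquad\langle fe_S\rangle=\mathbb E\,fQ_S.\tag3$$
- $P\le F$.

By [7, Theorem 1.1], a subsequential limit of the perturbed Gibbs measures has these three properties. Equations (3) are the cavity equations of [7] with one cavity site.

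In such a state $R$ is nonnegative and ultrametric [9]. The conditional law $\Pi$ of the overlaps of a new replica is therefore determined by
$$\Pi(R_{l,n+1}\ge q)=\frac{1+\#\{l'\le n:\ l'\ne l,\ R_{ll'}\ge q\}-\zeta[0,q)}n .\tag4$$
This formula defines a kernel for every $\zeta$ and every ultrametric array. It is affine in $\zeta$, and it commutes with nondecreasing maps of the overlaps.

A **trial** with $r$ steps has positive masses $w_0,\dots,w_r$ of sum one. Its Gibbs measure is the Ruelle cascade on $\mathbb N^r$ in which two replicas have their last common ancestor at depth (or *level*) $l$ with probability $w_l$. Its literal is $(1+Js)/2$, where $s\in[-1,1]$ is a fixed function of independent uniform variables $\omega_0,\dots,\omega_r$ attached to the vertices from the root to the leaf. Its moments are functions of the array of levels. We let $q_l$ be the value of $4Q_2-1$ at level $l$. For a trial, (2) is the Mézard–Parisi functional.

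We use three known facts.

**(F1)** $F_N\le P$ for every trial and every $K\ge2$ [4, 5, 6].

**(F2)** Reweighting a cascade by a function of independent vertex variables preserves the law of the array of levels. Given this array, the variables are again generated from the root to the leaves, by kernels that do not depend on the array [9, Chapters 2 and 4].

**(F3)** A *cut* is a partition of $[0,1]$ into finitely many intervals, or *cells*, of positive $\zeta$-mass. Its *mesh* is the largest diameter of the intersection of a cell with $\operatorname{supp}\zeta$. Let $\hat R$ record the cells of the entries of $R$. The corresponding clusters of an equilibrium state have the weights of a cascade whose masses are those of the cells. Their barycenters are independent of the weights, and
$$\hat Q_n=\mathbb E[Q_n\mid\hat R]$$
are the moments of a trial on this cascade. See [10, 11] and [6, Sections 4.2 and 4.4]. We regard the literal of this trial as a literal on $\operatorname{supp}G$ that is constant on clusters.

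We also need a crude expansion. Since $z=\frac12\int\sum_\sigma Z\,dG$ lies in $[e^{-\beta d},1]$, we may expand $\log z$ and $z^{-n}$ in powers of $1-z$. The same holds for $Z'$. The Poisson law has all exponential moments, so
$$P=\sum_k\mathbb E\,\phi_k,\qquad\sum_kk^2\sup|\phi_k|\le C_\alpha,\tag5$$
where $\phi_k$ is a fixed continuous function of the moments of $k$ replicas. There is a similar series for $\langle f\rangle$.

### 2.3 Comparison with the Gaussian model

Suppose that $Z=\prod(1-\kappa\varphi)$, the product being over a Poisson family of $[0,1]$-valued functions with intensity $\pi_t$. Put
$$\Lambda_S=\kappa^{|S|}\int\prod_{l\in S}\varphi(s^l,\sigma^l)\,d\pi_t .$$
Adding one factor and expanding gives, for a function $f$ of $n$ replicas,
$$\frac d{dt}\mathbb E\log z=-\sum_{k\ge1}\frac{\langle\dot\Lambda_k\rangle}k,\tag6$$
$$\frac d{dt}\langle f\rangle=\sum_{\substack{S\subset\{1,\dots,n\},\ k\ge0\\|S|+k\ge1}}(-1)^{|S|}\binom{n+k-1}k\big\langle f\,\dot\Lambda_{S\cup\{n+1,\dots,n+k\}}\big\rangle.\tag7$$

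The *order* of a term is the number $j$ of replicas in $\dot\Lambda$. The absolute values of the coefficients of order $j$ in (7) add up to the coefficient of $x^j$ in $((1+x)/(1-x))^n$. This is at most $3^n2^j$. For us $\Lambda_{\{l\}}$ never depends on the replica, so the terms of order one in (7) cancel.

If $Z$ is instead $\exp(Y-\frac12\operatorname{Var}Y)$, with $Y$ centered Gaussian of covariance $\Lambda_2$, then (6) and (7) hold with only the terms of order two.

Now take two literals with moments $Q^0,Q^1$, and draw each copy from the second with probability $t$. With $\Delta=Q^1-Q^0$ we have
$$Q(t)=Q^0+t\Delta,\qquad\Lambda_S=\alpha K\kappa^{|S|}e_S\,Q_S(t)^{K-1}.$$
In particular $\Lambda_2=(1+\sigma^1\sigma^2)\,\xi'(4Q_2(t)-1)$. A superscript $\mathrm g$ refers to the Gaussian field with this covariance.

We call the pair of literals *invariant* if its moments are functions of an array $R$, of overlaps or of levels, whose law is preserved by all these Poisson and Gaussian reweightings. By (F2), two trials on one cascade form an invariant pair. For an invariant pair set
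$$T_n(t)=\langle e_n\mid R\rangle_t ,$$
where we condition on the array of the first $n$ replicas. Scaling the intensity in (6) gives
$$-\mathbb E\log\int Z'dG=\alpha(K-1)\sum_n\frac{\kappa^n}n\,\mathbb E\,Q_n^K.\tag8$$
Combining (6) and (8),
$$P'(t)=-\alpha K(K-1)\sum_{n\ge2}\frac{\kappa^n}n\,\mathbb E\big[Q_n^{K-2}\Delta_n(T_n-Q_n)\big].\tag9$$

For a trial, define $P^{\rm g}$ by using the Gaussian field in (2), keeping the terms $n\le2$ of (8), and adding the first order term $-\alpha K\kappa2^{-K}$. The cascade representation of the Parisi equation [9] and the identity $K\xi=(1+q)\xi'$ give
$$P^{\rm g}=\mathcal P\Big(\sum_lw_l\delta_{q_l}\Big)-\frac{\xi(1)}2-\alpha\kappa2^{-K},\qquad T^{\rm g}_2=\frac{1+\Gamma(q_l)}4\ \text{ at level }l.\tag{10}$$

For a sequence $f=(f_n)_{n\ge2}$ of functions of $n$ replicas, let $\|f\|=\sup_n27^{-n}\operatorname{ess\,sup}|f_n|$.

**Lemma 5.** *For an invariant pair, uniformly in $t\in[0,1]$:*

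*(i) $\|T^{(i)}\|\le C\|\Delta\|^i$ for $i\le3$, and $\|T'\|\le C(\operatorname{ess\,sup}|\Delta_2|+\kappa\|\Delta\|)$.*

*(ii) $|\partial_t^i(T_2-T_2^{\rm g})|\le C\kappa\|\Delta\|^i$ for $0\le i\le3$.*

*(iii) For trials, $|P-P^{\rm g}|\le C\kappa$. If each $\Delta_n$ vanishes outside an event of probability at most $n^2\eta$, then*
$$|\partial_t^i(P-P^{\rm g})|\le C\kappa\,\eta\,\|\Delta\|^i\qquad(1\le i\le5).$$

*Proof.* Apply (7) repeatedly to $e_n$ times a test function of $R$. The $i$th derivative is a sum of terms containing products $\prod_h\partial_t^{i_h}\Lambda_{S_h}$, with $i_h\ge1$, $\sum i_h=i$ and orders $j_h=|S_h|\ge2$. For given orders, the absolute coefficients add up to at most $3^{in}C^{\sum j_h}$. Also
$$|\partial_t^{i_h}\Lambda_{S_h}|\le\alpha(C\kappa)^{j_h}\|\Delta\|^{i_h}.$$
Since $\alpha\kappa^2=\mu^2$,
$$\sum_{j\ge2}\alpha(C\kappa)^j\le C',\qquad\sum_{j\ge3}\alpha(C\kappa)^j\le C'\kappa.\tag{11}$$
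This proves (i). It also shows that the terms with some $j_h\ge3$ contribute at most $C\kappa\|\Delta\|^i$.

The remaining terms are finite in number. They have the same integrands as the terms of the Gaussian derivative. To compare the averages, multiply the Poisson intensity by $v\in[0,1]$ and add an independent Gaussian field of covariance $(1-v)\Lambda_2$. In the derivative with respect to $v$, the terms of order two cancel. By invariance and (11), for $f$ a function of $n$ replicas,
$$|\langle f\mid R\rangle-\langle f\mid R\rangle^{\rm g}|\le C\,3^n\kappa\max_\sigma|f|.\tag{12}$$
This gives (ii). The same interpolation in (6), together with (8), gives $|P-P^{\rm g}|\le C\kappa$.

For the derivatives of $P$, repeat the argument starting from (6) and (8). Every term contains a factor $\Delta_S$. By invariance, it is supported on an event of probability at most $|S|^2\eta$. This gives the factor $\eta$. ∎

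### 2.4 The multi-overlaps

The next lemma is a form of the reproducibility hypothesis of [3] for large $\alpha$. An approximate form for all $\alpha$, with an additional perturbation, is proved in [6]. We need the linear bound below.

**Lemma 6.** *In an equilibrium state each $Q_n$ is a function of the overlaps of the $n$ replicas. For a cut of mesh at most $\varepsilon$, the pair $Q^0=\hat Q$, $Q^1=Q$ is invariant, and*
$$\|Q-\hat Q\|+\|T(0)-\hat Q\|\le C\varepsilon .$$

*Proof.* Put $y_n(t)=\langle\Delta_n^2\rangle_t^{1/2}$ and $Y=\sup_{n,t}27^{-n}y_n(t)$. We have $|\Delta_2|\le\varepsilon$. If $|f|\le|\Delta_n|$, then (7), (11) and the Cauchy–Schwarz inequality give
$$\Big|\frac d{dt}\langle f\rangle_t\Big|\le3^n\,\Theta\,y_n(t),\qquad\Theta=C(\varepsilon+\kappa Y).$$
Taking $f=\Delta_n^2$ gives $y_n(t)\le y_n(1)+3^n\Theta$.

Next take $f=\Delta_n(e_n-\hat Q_n)$. At $t=0$ the reweighting is constant on clusters. Both it and the weights are independent of the barycenters, so $\langle f\rangle_0=0$. By (3),
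$$\langle f\rangle_1=\mathbb E\Delta_n^2=y_n(1)^2.$$
Hence $y_n(1)^2\le3^n\Theta\,(y_n(1)+3^n\Theta)$, and so $y_n(t)\le3^{n+1}\Theta$. Thus $Y\le\Theta$, which gives $Y\le C\varepsilon$ for small $\kappa$. Therefore $\hat Q_n\to Q_n$ in $L^2$ as the mesh tends to zero. This proves the first claim.

To obtain invariance, replace the true literal by the trials of finer and finer cuts, apply (F2), and pass to the limit. The reweighted averages converge because the moments do. In the same way, (F2) shows that at $t=0$ the law of the $\sigma^l$ given $R$ depends only on $\hat R$.

Now $T(1)=Q$ by (3), and Lemma 5(i) gives
$$\|Q-T(0)\|\le C(\varepsilon+\kappa\|\Delta\|).$$
Conditioning on $\hat R$ gives the same bound for $\hat Q-T(0)$. Add the two bounds and absorb the term $C\kappa\|\Delta\|$. ∎

By (5), the functionals of the trials $\hat Q$ converge to that of the state as the mesh tends to zero. By (F1), their limit is $F$.

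Every finitely supported measure $\sum w_l\delta_{q_l}$ is the overlap law of some trial. Indeed, draw at the root a depth $L$ with $\mathbb P(L\le l)=q_l$. Let $s$ be a fair sign attached to the ancestor at depth $L$, with $s=0$ if $L>r$. So (F1), (10) and Lemma 5(iii) give $\mathcal P(\zeta)\le\min\mathcal P+C\kappa$. By uniqueness of the minimizer,
$$\zeta\to\zeta_\mu\ \text{ weakly as }\alpha\to\infty,\ \text{ locally uniformly in }\mu.\tag{13}$$

Passing to the limit in (10), the true literal has $T_2^{\rm g}=(1+\Gamma(R_{12}))/4$, with $\Gamma$ computed from $\zeta$. Thus Lemma 5(ii) gives
$$|\Gamma(q)-q|\le C\kappa\qquad\text{on }\operatorname{supp}\zeta.\tag{14}$$

## 3 The Infinite Connectivity Solution

### 3.1 The derivatives of $\Gamma$

In this section $\zeta$ is an arbitrary probability measure. Call $(q,m)$ *admissible* if $\zeta[0,q)\le m\le\zeta[0,q]$. With the derivatives of $u$ evaluated at $(\tau,X_\tau)$, put
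$$g=\mathbb Eu_{xx}^2,\qquad g_1=\mathbb E[u_{xxx}^2-2mu_{xx}^3],\qquad g_2=\mathbb E[u_{xxxx}^2-12mu_{xx}u_{xxx}^2+6m^2u_{xx}^4],$$
$$\Gamma_1=\xi''g,\qquad\Gamma_2=\xi'''g+\xi''^2g_1,\qquad\Gamma_3=\xi''''g+3\xi''\xi'''g_1+\xi''^3g_2,\qquad D=2\xi''^2\,\mathbb Eu_{xx}^3.$$
These functions are continuous on the compact set of admissible $(\mu,\zeta,q,m)$, and $D>0$. Itô's formula gives, with $m=m(q)$ and in the sense of distributions,
$$\Gamma'=\Gamma_1,\qquad\Gamma''=\Gamma_2,\qquad\Gamma'''=\Gamma_3\,dq-D\,\zeta(dq).\tag{15}$$
See [13] and [17, Section 2] for the required regularity.

We call an admissible point an **obstruction** if
$$\Gamma_1\ge1,\qquad\Gamma_2=0,\qquad\Gamma_3\le0.$$
Put $\lambda=-g_1/g$ and $\theta=(K-2)/(K-1)$. The function $\xi''=(K-1)\tau/(1+q)$ is proportional to $\tau^\theta$. So at an obstruction
$$1/\tau\le(K-1)g,\qquad\lambda=\theta/\tau,\qquad g_2/g\le\theta(\theta+1)/\tau^2.\tag{16}$$

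In the time $\tau$, the equations for $u$ and $X$ are those of the Sherrington–Kirkpatrick model. We may therefore use Lopatto's results, which hold for an arbitrary measure. Write the density of $X_\tau$ as $e^{mu-V}$, and set
$$B=u_x,\qquad\chi=u_{xx},\qquad z=-\frac{\chi_x}{2\chi},\qquad y=z-mB,\qquad\nu=V_x+y,$$
$$\Phi_1=2z^2-m\chi,\quad\Phi_2=\nu^2-\nu_x+z^2+z_x,\quad\Phi_3=z^2+m\chi-2y_x,\quad\Phi_4=z(\nu+z)-y_x.$$
In this section, $[\,\cdot\,]$, Var and Cov refer to the law of $X_\tau$ reweighted by $\chi^2$.

Inside an interval on which $m$ is constant and positive, [17, Propositions 3.1 and 4.1, and (1.15)] give, for $x\ge0$,
$$0\le y_x\le1,\qquad\Phi_{3,x}\ge0,\qquad V_{xx}\ge1/\tau,\qquad V_{xxx}\le0,\tag{17}$$
and
$$g_2/g=\lambda^2-\lambda[y_x]+\mathcal C,\qquad\mathcal C=\operatorname{Cov}(\Phi_1,\Phi_2)+2\operatorname{Cov}(\Phi_3,\Phi_4).\tag{18}$$
Identity (18) also follows directly from the integration by parts formula
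$$[f_x]=[f(\nu+3z)],\tag{19}$$
applied to $f=\nu\Phi_1$, $z(11m\chi-4z^2)$, $\nu$ and $z$. Every admissible point is a limit of points in such intervals, for nearby measures $\zeta$.

By (17), on $x\ge0$ we have
$$\Phi_{1,x}\ge4yy_x,\qquad\Phi_{2,x}=2\nu\nu_x-V_{xxx}+2zy_x\ge\max(2yy_x,\ 2x/\tau^2),$$
$$\Phi_{4,x}\ge zy_x-y_{xx}=\tfrac12\Phi_{3,x}\ge0 .$$
Increasing functions of $|x|$ have nonnegative covariance. Hence
$$\mathcal C\ge2\operatorname{Var}(y^2)+\operatorname{Var}\Phi_3,\qquad\mathcal C\ge\tau^{-2}\operatorname{Cov}(\Phi_1,x^2).\tag{20}$$

**Lemma 7.** *For $K=2$ there are no obstructions.*

*Proof.* The bound $g_2/g\ge-|\lambda|+\tau^{-2}\operatorname{Cov}(\Phi_1,x^2)$ and the monotonicity of $\Phi_1$ extend by continuity to all admissible points. At an obstruction, $\lambda=0$ and $g_2\le0$. So $\Phi_1$ is constant, and equal to $[\Phi_1]=-\lambda/2=0$. Its value at $x=0$ gives $m=0$. Then $z=0$ everywhere and $\chi$ is a positive constant. This contradicts $|B|\le1$. ∎

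### 3.2 Low temperature

**Lemma 8.** *There is $\gamma_K<1$, depending only on $K$, such that no obstruction has $\Gamma(q)\ge\gamma_K$.*

*Proof.* In this proof $C,c$ are absolute constants. Put $\chi_0=\chi(0)$. We claim that when $\Gamma>0.9$,
$$g\le289(1-\Gamma)\chi_0^2,\qquad\text{and}\qquad|\lambda|<c\chi_0^2\ \Longrightarrow\ g_2/g\ge c\chi_0^4.\tag{21}$$
This suffices, because (16) gives $0\le\lambda\le Kg$ and $g_2/g\le2K^2g^2$. By continuity we may assume (17) and (18). Replacing $u(x)$ by $\chi_0u(x/\chi_0)$, $m$ by $m/\chi_0$ and $X$ by $\chi_0X$, we may also assume $\chi_0=1$. We will not use the bound $y_x\le1$.

*The shape of $\chi$.* Use $B\in[0,1)$ as the variable, and let primes denote $\partial_B=\chi^{-1}\partial_x$. Then $\chi'=-2z$ is nonincreasing and $\chi(1-)=0$. Consequently
$$\chi\ge1-B,\qquad2z(1-B)\le1,\qquad\chi=m(1-B^2)+2\int_B^1y .$$
In particular $m\le1$ and $y_*:=y(1/2)\le1$.

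The inequality $\Phi_{3,x}\ge0$ says that $y_x\sqrt\chi=y'\chi^{3/2}$ is nonincreasing. For $B\ge1/2$ this function is therefore at most $2y_*$. Integration gives $y\le4y_*(1-B)^{-1/2}$ for all $B$. Thus
$$1\le m+16y_*,\qquad\chi\le17\sqrt{1-B^2}.\tag{22}$$
The second bound proves the first part of (21).

*The law of $B$.* Since $\Gamma>0.9$, the event $|B|>7/8$ has probability above $1/2$ before reweighting. Let $x_1$ be the point where $B=3/4$. Since $\chi\le1$, this event implies $|X_\tau|>x_1+1/8$. If $V_x(x_1)\ge9$, the logarithm of the density of $X_\tau$ would decrease at rate at least $8$ beyond $x_1$. The event would then have probability at most $e^{-1}$. So $V_x\le9$ on $[0,x_1]$.

The reweighted density $\rho$ of $|B|$ satisfies $(\log\rho)'=-(\nu+z)/\chi$. It is therefore nonincreasing, and $c\le\rho\le C$ on $[0,3/4]$. Moreover $\rho/\sqrt\chi$ is nonincreasing, and hence so is $y_x\rho$. It follows that
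$$[y_x]\le2\int_0^{1/2}y_x\rho\,dB\le Cy_*.$$

On the other hand, (19) gives $[y_x]+m[\chi]=[z_x]\ge3[z^2]$. We also have $\lambda=[2m\chi-4z^2]$ and $[\chi]\ge1/2$. Thus $[y_x]\ge(m-3\lambda)/4$. With (22), this yields $y_*\ge c$ whenever $\lambda\le1/6$.

*The variances.* If $\operatorname{Var}\Phi_3>1$, then $\mathcal C>1$ by (20). Suppose that $\operatorname{Var}\Phi_3\le1$. On $[1/2,3/4]$, which has probability at least $c$, we have $\Phi_3\ge-2y_x\ge-8$. So $[\Phi_3]\ge-C$, and the negative part $\Phi_3^-$ has second moment at most $C$. On $[0,1/2]$ we have $2y_x\le2+\Phi_3^-$. Hence $\int_0^{1/2}y'^2\,dB\le C$, and $y\le C\sqrt B$ there.

Each of the events $|y|\le y_*/2$ and $|y|\ge y_*$ thus has probability at least $c$, so $\operatorname{Var}(y^2)\ge c$. In both cases $\mathcal C\ge c$. Now (18) gives $g_2/g\ge c-C|\lambda|$, which proves (21). ∎

We set $q_K=(1+\gamma_K)/2$.

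**Lemma 9.** *For $\mu\ge\mu_K$, the support of $\zeta_\mu$ has at least two points in $(q_K,1]$.*

*Proof.* Here the constants depend only on $K$. By the Parisi formula, $\min\mathcal P$ is convex in $\mu$ and lies between $\log2$ and $\log2+C\mu$. Its derivative is $\mu^{-1}\int(\xi(1)-\xi)\,d\zeta_\mu$ [9, Chapter 3]. Since $\xi'\ge c\mu^2$, we obtain $\int_0^1m(q)\,dq\le C/\mu$. In particular $b=\max\operatorname{supp}\zeta_\mu\ge1-C/\mu$.

Suppose that $\mu$ is large and that $b$ is the only support point above $q_K$. Then $m\le C/\mu$ on $[0,b)$. Up to the time $\tau=\xi'(b)\le C\mu^2$, the squared drift of $X$ has integral at most $C$. Girsanov's theorem and Hölder's inequality give
$$c/\mu\le\mathbb P(|W_\tau|\le1)\le C\,\mathbb P(|X_\tau|\le1)^{2/3}.$$
Therefore $\Gamma'(b)=\xi''(b)\,\mathbb E\cosh^{-4}X_\tau\ge c\sqrt\mu$. This contradicts (1). ∎

### 3.3 The replica symmetric solution

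Let $K=2$ or $3$. The solutions $\zeta=\delta_q$ of $\Gamma(q)=q$ are parametrized by $\tau>0$:
$$q=\mathbb E\tanh^2W_\tau,\qquad\mu^2=\frac{4^K\tau}{K(1+q)^{K-1}},\qquad\Gamma'(q)=\frac{(K-1)\,\tau\,\mathbb E\cosh^{-4}W_\tau}{1+q}.$$
The ratio $q/\tau$ decreases, so $\tau\,dq/d\tau\le q<(1+q)/2$. Hence $\sqrt\tau/(1+q)$ strictly increases. The function $\sqrt\tau\,\mathbb E\cosh^{-4}W_\tau$ also increases, with limit $4/(3\sqrt{2\pi})$.

Both $\mu$ and $\Gamma'(q)$ therefore increase strictly from $0$ to $\infty$. We define $\tau_c$, $q_c$ and $\mu_c$ by $\Gamma'(q)=1$. By (1),
$$\zeta_\mu\text{ is not a point mass when }\mu>\mu_c.\tag{23}$$

**Lemma 10.** *Let $K=3$ and $\mu=\mu_c$. Then $\zeta_\mu=\delta_{q_c}$. The only admissible point with $\Gamma_1\ge1$ and $\Gamma_2=0$ is a point $(q_c,m_c)$ with $0<m_c<1$, and $\Gamma_3>0$ there.*

*Proof.* At the critical point, $1+q_c\le1.064\sqrt{\tau_c}$. Also
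$$q_c=1-\mathbb E\cosh^{-2}W_{\tau_c}\ge\max(0,\ 1-0.798/\sqrt{\tau_c}).$$
Together these force $\sqrt{\tau_c}>1.3$. Thus $h:=1/\tau_c<0.6$.

Take $\zeta=\delta_{q_c}$. Below $q_c$ we have $m=0$ and $g_1\ge0$, so $\Gamma_1$ strictly increases. Above $q_c$ we have $m=1$ and $B=\tanh x$. There $e^{-V}$ is nonincreasing in $|x|$, and the reweighted density is proportional to $e^{-V}\cosh^{-3}x$. So $[B^2]\le1/4$, which is the value for constant $V$. Hence
$$\partial_\tau\log\Gamma_1=\frac1{2\tau}+6[B^2]-2<0 .$$
Thus $\Gamma_1<1$ away from $q_c$. The criterion of Section 2.1 then shows that $\zeta_\mu=\delta_{q_c}$.

At $q_c$, put $\ell=1-m\in[0,1]$. Here $z=B=\tanh x$, $y=\ell B$ and $\nu=B+hx$. Formula (19), and hence (18), holds for these explicit functions. Taking $f=B$ and $f=x$ in (19) gives $5[B^2]=1-h[xB]$ and $[xB]\le1/4$. Therefore $0.17\le[B^2]\le0.2$.

The equation $\Gamma_2=0$ reads $2m(1-[B^2])=4[B^2]+h/2$. Its unique solution $m_c$ lies in $(0,0.7)$.

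The variable $|B|$ has a nonincreasing density, so its law is a mixture of uniform laws starting at $0$. This gives
$$\operatorname{Var}(B^2)\ge\tfrac45[B^2]^2>0.023 .$$
Up to additive constants,
$$\Phi_1=(3-\ell)B^2,\quad\Phi_2=(B+hx)^2+B^2,\quad\Phi_3=3\ell B^2,\quad\Phi_4=(2+\ell)B^2+hxB.$$
Since $x-B$ is nonnegative and increasing for $x\ge0$, replacing $x$ by $B$ lowers both covariances. Hence
$$\mathcal C\ge0.023\,(6+6h+10\ell+4h\ell)>\tfrac12h^2+\tfrac12h\ell .$$
For the last inequality, the difference is concave in $h$ and affine in $\ell$, and it is positive at the four corners of $[0,0.6]\times[0,1]$.

Finally $\lambda=h/2$ and $[y_x]\le\ell$. So (18) gives $g_2/g>3h^2/4$, which means $\Gamma_3>0$. ∎

## 4 The Replica Symmetry Breaking at Finite $\alpha$

From now on $\zeta$ is the overlap law of an equilibrium state. The functions $\Gamma$, $\Gamma_k$ and $D$ are computed from this $\zeta$, with $m=m(q)$.

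### 4.1 One more step of replica symmetry breaking

A *gap* is an interval $(a,b)$ of zero mass with $a<b$ and $a,b\in\operatorname{supp}\zeta$.

**Proposition 11.** *Every gap contains a point at which*
$$\Gamma_1\ge1-C\kappa,\qquad|\Gamma_2|\le C\kappa,\qquad\Gamma_3\le C\kappa.$$
*The constant does not depend on the length of the gap.*

*Proof.* We keep $\alpha$ and $\delta=b-a$ fixed. Take cuts of mesh $\varepsilon\to0$ that have a cut point in the gap. Let $i$ and $i+1$ be the levels on its two sides, so that $q_i\to a$ and $q_{i+1}\to b$. Write $w$ for the masses, and $\hat P(w')$ for the functional of $\hat Q$ with masses $w'$. We know that $\hat P(w)\to F$.

*The new level.* Insert a level $*$ between $i$ and $i+1$, and use the masses $(1-\eta)w+\eta\delta_*$. We define two literals on the new cascade. In the first, the variable $\omega_{i+1}$ stays on the vertices of level $i+1$. In the second, it is attached to the vertices of level $*$ instead. Their moments $Q^0$ and $Q^1$ are the values of $\hat Q$ on the array in which $*$ is replaced by $i$ and by $i+1$, respectively.

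Apply Lemma 6 to our cut, and also to the cut in which cells $i$ and $i+1$ are merged. The moments of the merged cut do not distinguish the two replacements. So $\|\Delta\|\le C\delta$ for small $\varepsilon$. Moreover $\Delta_n=0$ unless some entry of the array is $*$, which has probability at most $n^2\eta$.

The mixture of the two literals is a trial, since the choice can be made at the root. Let $P_\eta(t)$ be its functional. By (F1),
$$\Psi_\eta(t):=\frac{P_\eta(t)-F}\eta\ge0.$$

*The values at the ends.* For masses $(1-\eta)w+\eta\delta_l$, the kernel (4) uses $\delta_l$ instead of $w$ with probability $\eta$, independently for each new replica. So (5) gives, for all $\eta\in(0,1)$,
$$\big|\hat P((1-\eta)w+\eta\delta_l)-\hat P(w)-\eta\psi_l\big|\le C_\alpha\eta^2,$$
for numbers $\psi_l$ with $\sum_lw_l\psi_l=0$. Since $\hat P\ge F$ and $\hat P(w)\to F$, we get $\min_l\psi_l\ge-o(1)$. Therefore $\sum_lw_l|\psi_l|\to0$.

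Every interval $(a-\varepsilon',a]$ has positive $\zeta$-mass. We can thus choose $l\le i$ with $q_l\to a$ and $\psi_l\to0$. By Lemma 6, merging the cells $l,\dots,i$ changes $\hat Q$ by $o(1)$. By (5), it changes the functional by $o(1)$, whatever the masses. After this merging it does not matter whether the extra mass is put at $l$ or at $i$.

Since $P_\eta(0)=\hat P((1-\eta)w+\eta\delta_i)$, we conclude that
$$\limsup_{\varepsilon\to0}\Psi_\eta(0)\le C_\alpha\eta.$$
The same argument applies at $t=1$.

*The slopes at the ends.* With the masses $w$, Lemma 6 gives $\|T-\hat Q\|\le C\varepsilon$. By (4) and the series for $\langle f\rangle$, moving a mass $\eta$ changes $T_n$ by at most $C_{\alpha,n}\eta$, uniformly in the array. At $t=0$ and $t=1$, formula (9) therefore gives
$$|\Psi_\eta'(t)|\le C_\alpha\sum_nn\kappa^n\min\big(1,\ C27^n\varepsilon+C_{\alpha,n}\eta\big).$$

*The limit.* Let $\varepsilon\to0$, and let $\eta\to0$ slowly enough. Then $\Psi_\eta$ and $\Psi'_\eta$ tend to zero at both ends.

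In the Gaussian functional (10), changing $t$ moves an atom of mass $\eta$ linearly from $q_i$ to $q_{i+1}$. Hence, uniformly in $t$,
$$\eta^{-1}\partial_tP^{\rm g}_\eta\to-\frac\delta2\,\xi''(q)\,(\Gamma(q)-q),\qquad q=a+t\delta.$$
By Lemma 5(iii), the $k$th derivative of $(P_\eta-P_\eta^{\rm g})/\eta$ is at most $C\kappa\delta^k$ in absolute value, for $1\le k\le5$. Along a subsequence its first four derivatives converge uniformly.

So $\Psi_\eta$ converges in $C^1$ to a function $\Psi\ge0$, and $\Psi=\Psi'=0$ at both ends. Write
$$\Psi'(t)=-\frac\delta2\,\xi''(q)\,E(q).$$
The powers of $\delta$ cancel in the change of variable from $t$ to $q$, and we obtain
$$\|E-(\Gamma-q)\|_{C^3[a,b]}\le C\kappa.\tag{24}$$

We have $E(a)=E(b)=0$. Since $\Psi''\ge0$ at both ends, $E'(a)\le0$ and $E'(b)\le0$. The function $E'$ has integral zero, so it attains a nonnegative maximum at an interior point. There $E'\ge0$, $E''=0$ and $E'''\le0$. The claim follows from (15) and (24). ∎

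### 4.2 Continuous replica symmetry breaking

**Proposition 12.** *In the interior of its support, $\zeta$ has a bounded density $\varrho$. Almost everywhere there,*
$$|\Gamma_1-1|+|\Gamma_2|+|D\varrho-\Gamma_3|\le C\kappa .$$

*Proof.* Let $I=[a,a+\delta)$ have its closure in the interior of the support, and put $w=\zeta(I)$. Choose a cut in which $I$ is a cell and the other cells have mesh at most $\delta^3$. We use the pair $(\hat Q,Q)$, for which $\|\Delta\|\le C\delta$ by Lemma 6. Put
$$x_{ll'}=(R_{ll'}-a)\,\mathbf 1\{R_{ll'}\in I\}.$$
We will expand the multi-overlaps to second order in $x$.

*Step 1: affine functions.* Call $f_0(\hat R)+\sum f_{ll'}(\hat R)\,x_{ll'}$ *affine*, with norm $\max_{\hat R}(|f_0|+\delta\sum|f_{ll'}|)$. We claim that $\Pi$ maps affine functions to affine functions without increasing the norm.

Fix the cells of all the overlaps of replica $n+1$, and call this event $A$. Its probability $\Pi(A)$ depends only on $\hat R$. Suppose that $R_{l,n+1}\in I$ on $A$. If some $R_{l',n+1}$ lies above $I$, then $x_{l,n+1}=x_{ll'}$ by ultrametricity.

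Otherwise, consider the clusters of the first $n$ replicas at threshold $a+\delta$ that lie in the cluster of $l$ at threshold $a$. Choose representatives $l_1=l,l_2,\dots,l_k$ for them, and put $m_+=\zeta[0,a+\delta)$. For $0\le v<\delta$, formula (4) gives
$$n\,\Pi(A,\ x_{l,n+1}\ge v)=m_+-\zeta[0,a+v)+m_+\,\#\{j\ge2:x_{ll_j}\ge v\}.$$
Integrating over $v$ shows that $\Pi(\mathbf 1_Ax_{l,n+1})$ is affine. For the given $\hat R$, its coefficients have norm at most $\delta\,\Pi(A)$. Summing over $A$ proves the claim.

*Step 2: quadratic functions.* Call a function $f(\hat R,x)$, defined on all ultrametric arrays, *quadratic* if $f(\hat R,vx)=v^2f(\hat R,x)$ for $0<v\le1$. Let $\Pi_0$ be the kernel (4) for the measure obtained by moving the mass of $I$ to $0$. It commutes with the scaling of $x$, so it preserves quadratic functions. Its total variation distance from $\Pi$ is at most $w$.

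Let $|f|_I$ be the infimum of the numbers $M$ for which $f$ is the sum of

- an affine function of norm at most $M\delta$,
- a quadratic function bounded by $M\delta^2$, and
- a remainder essentially bounded by $M(\delta^3+w\delta^2)$.

The two steps give $|\Pi^kf|_I\le(1+2k)|f|_I$. Multiplication by a function of $\hat R$ bounded by one does not increase $|\cdot|_I$. If $f$ and $f'$ are each affine of norm $O(\delta)$ up to an error $O(\delta^2)$, then $|ff'|_I=O(1)$. We extend all these norms to sequences with the weights $27^{-n}$.

*Step 3: the expansion.* At $t=0$ the law of the $\sigma^l$ given $R$ depends only on $\hat R$. By (7), $T'(0)$ is therefore a sum of terms $\Pi^k(f\Delta_S)$, and $T''(0)$ is a sum of terms $\Pi^k(f\Delta_S\Delta_{S'})$. The coefficients $f$ are functions of $\hat R$, bounded as in the proof of Lemma 5. The number $k$ is at most the total order.

Write $T'(0)=L_2\Delta+L_3\Delta$, where $L_2$ collects the terms of order two and $L_3$ the others. By (11), in each of our norms $L_2$ has operator norm at most $C$, and $L_3$ has operator norm at most $C\kappa$. Since $T(1)=Q$, Taylor's formula and Lemma 5(i) give
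$$(1-L_3)\Delta=(T(0)-\hat Q)+L_2\Delta+\tfrac12T''(0)+O(\delta^3).\tag{25}$$

The first term on the right is a function of $\hat R$ of norm $O(\delta)$. The second involves only $\Delta_2$, which is affine of norm $O(\delta)$ up to an error $O(\delta^3)$. The third is $O(\delta^2)$. Inverting $1-L_3$ by a Neumann series shows that $\Delta$ is affine of norm $O(\delta)$ up to an error $O(\delta^2)$.

It follows that $|T''(0)|_I\le C$. A second use of (25) now gives $|\Delta|_I\le C$.

*Step 4: comparison.* Apply Taylor's formula at $t=0$ to
$$T_2(1)-T_2^{\rm g}(1)=\tfrac14\big(R_{12}-\Gamma(R_{12})\big).$$
The term of degree zero is constant on $I$. The terms of degrees one and two have $|\cdot|_I$ at most $C\kappa$. Indeed, the contributions with an order $j\ge3$ are bounded by (11), and the coefficients of the others differ from the Gaussian ones by at most $C\kappa$, by (12). The remainder is at most $C\kappa\delta^3$, by Lemma 5(ii).

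A quadratic function of the single variable $x_{12}$ is a multiple of $x_{12}^2$. So on $I$ the function $\Gamma(q)-q$ lies

- within $C\kappa\delta$ of a constant,
- within $C\kappa\delta^2$ of an affine function, and
- within $C\kappa(\delta^3+\delta^2\zeta(I))$ of a polynomial of degree two.

These bounds hold $\zeta$-almost everywhere on $(a,a+\delta)$. They extend to the closure of $I$, because $\Gamma$ is continuous and $I\subset\operatorname{supp}\zeta$. First and second differences give $|\Gamma_1-1|+|\Gamma_2|\le C\kappa$ almost everywhere.

The third difference of $\Gamma$ at $a$, with step $\delta/3$, is at most $C\kappa(\delta^3+\delta^2\zeta[a,a+\delta))$ in absolute value. Integrate it in $a$ against a smooth $f\ge0$ with compact support in the interior of $\operatorname{supp}\zeta$. Divide by $(\delta/3)^3$ and let $\delta\to0$. By (15),
$$\Big|\int fD\,d\zeta-\int f\,\Gamma_3\,dq\Big|\le C\kappa\Big(\int f\,dq+\int f\,d\zeta\Big).$$
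Since $D\ge c$ and $|\Gamma_3|\le C$, the measure $\zeta$ has a density at most $C$. The bound on $D\varrho-\Gamma_3$ follows. ∎

### 4.3 Proofs of the main results

If a compact set of admissible $(\mu,\zeta,q,m)$ contains no obstruction, then there is $c>0$ such that on this set
$$\Gamma_1\ge1-c\ \text{ and }\ |\Gamma_2|\le c\quad\Longrightarrow\quad\Gamma_3\ge c.\tag{26}$$
For large $\alpha$, Proposition 11 excludes any gap on which (26) holds. Where (26) holds in the interior of the support, Proposition 12 bounds the density above and below.

*Proof of Theorem 1.* By Lemma 8, (26) holds where $\Gamma\ge\gamma_K$. Let $a\in\operatorname{supp}\zeta$ and $q\ge a\ge q_K$. By (14), $\Gamma(q)\ge\Gamma(a)\ge\gamma_K$ for large $\alpha$. So $\operatorname{supp}\zeta\cap[q_K,1]$ has no gap, and the density bounds hold in its interior. It contains two points, by Lemma 9 and (13). ∎

*Proof of Theorem 2.* For $K=2$, Lemma 7 gives (26) everywhere. For $K=3$, Lemma 10 gives (26) for all $(\mu,\zeta)$ in a neighborhood of $(\mu_c,\delta_{q_c})$. By (13) and the continuity of $\mu\mapsto\zeta_\mu$, our pair $(\mu,\zeta)$ lies in this neighborhood when $\varepsilon$ is small.

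In both cases the support is therefore connected, with the density bounds in its interior. For $\mu>\mu_c$ and large $\alpha$ it is not a point, by (23) and (13).

For $K=3$, Proposition 12 and Lemma 10 also show that $m(q)$ stays close to $m_c\in(0,1)$ in the interior of the support. Hence both endpoints are atoms. ∎

*Proof of Theorem 3.* On an open interval in $\operatorname{supp}\zeta_\mu$, (1) and (15) show that $\zeta_\mu$ has the density $\Gamma_3/D$, computed from $\zeta_\mu$. Its distribution function is then continuous there, so this density is continuous. It is positive on some subinterval. This proves the last assertion.

Now enlarge $I$ slightly to a compact interval $I'$ on which the density is still positive. By (13), $\Gamma_3/D$ computed from $\zeta$ converges to this density uniformly on $I'$. Also $\operatorname{supp}\zeta$ becomes dense in $I'$. For large $\alpha$, a point near $I$ that is outside the support would thus lie in a gap contained in $I'$. Proposition 11 excludes such a gap. Proposition 12 then gives the convergence of the densities. ∎

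*Proof of Corollary 4.* (i) Suppose that the $r$-step infimum equals $F$. Along a minimizing sequence of trials, we may assume that the masses converge, and that the law of the process $s$ on $\mathbb N^r$ converges. The limit process is invariant under the automorphisms of the tree, so it has the form of a trial [11]. We discard the levels of zero mass. By (5), the resulting trial has $P=F$.

By (F2), its functions $T_n$ are the moments of another trial with the same masses. Mix the two trials and use (9) with $\Delta=T-Q$. Jensen's inequality, applied level by level, gives $Q_n\ge2^{-n}$. So $P'(0)<0$ unless $T=Q$, and (F1) forces $T=Q$. Together with (F2), this is (3).

A cascade satisfies the Ghirlanda–Guerra identities. The trial therefore defines an equilibrium state whose overlap takes finitely many values. This contradicts the theorems, which apply to every equilibrium state.

(ii) Take the trial $\hat Q$ of a fine cut and apply the interpolation of [4, 5]. Each clause is kept with probability $t$, and each site receives a Poisson number, of mean $(1-t)\alpha K$, of cavity clauses built from the trial. The remainder formula is
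$$P-F_N=\alpha\sum_n\frac{\kappa^n}n\int_0^1\mathbb E_t\big[U_n^K-KU_n\hat Q_n^{K-1}+(K-1)\hat Q_n^K\big]\,dt .$$
Here $\mathbb E_t$ is the averaged interpolating Gibbs measure, and $U_n$ is the average of $e_n$ over the $N$ sites. Each bracket is at least $\hat Q_n^{K-2}(U_n-\hat Q_n)^2$, and the level of two replicas has law $w$ at every $t$.

Fix $v>0$. The term $n=2$ shows that, for a fine enough cut and all large $N$, there is $t\ge1-v$ at which the event in (ii) has averaged probability at least $\frac12\zeta(q-\varepsilon/2,q+\varepsilon/2)>0$.

With high probability, at most $C_\alpha vN$ clauses have been added or removed. The interpolating law of $\sigma$ is then at most $e^{C_\alpha vN}G_N$. Hence the quantity in (ii) is at least $-C_\alpha v-o(1)$ with probability bounded away from zero. One clause changes this quantity by at most $4\beta/N$, so its variance is $O(1/N)$. The bound therefore holds with high probability. Let $v\to0$. ∎

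## 5 Conclusions

For every $K\ge2$, random $K$-SAT has an open region of finite densities and positive temperatures in which replica symmetry is broken continuously. For $K=3$, near the transition and at large finite $\alpha$, the overlap distribution consists of two atoms joined by a density. This is the shape predicted for the Sherrington–Kirkpatrick model in a field, which is the analogy proposed in [1].

Part of the conjecture of [1] remains open. Our expansion requires $\alpha$ to be large in terms of $\mu$. It does not reach zero temperature at fixed $\alpha$, or densities near the satisfiability threshold. For $K=3$ we have also not treated the limit model at intermediate $\mu$. At those temperatures, Theorem 3 reduces continuous RSB at large finite $\alpha$ to the same property of $\zeta_\mu$, for which [2] gives numerical evidence.
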